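\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{A Robust $1-1/e^2$ Welfare Guarantee for First Price Auctions\\ with Independent Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the optimal welfare guarantee for the single-item first price auction from exact Bayes-Nash equilibria to arbitrary independent bidding strategies. Suppose that values are independent and that the agents' expected gains from best responding sum to at most an $\eta$-fraction of the optimal welfare. We prove that the auction obtains at least a $(1-1/e^2-\sqrt{2\eta})$-fraction of the optimal welfare, for any number of agents and any tie-breaking rule. The case $\eta=0$ is the tight theorem of Jin and Lu, which superseded the $.743$ bound of Hoy, Taggart, and Wang. For $\eta>0$, the best earlier guarantee we know of is the smoothness bound $1-1/e-\eta$. An example shows that the square root is necessary, so the worst-case fraction is $1-1/e^2-\Theta(\sqrt\eta)$ as $\eta\to0$. We deduce that equilibria remain nearly $1-1/e^2$ efficient, uniformly in the number of agents, when bids lie on a fine grid or when values are weakly dependent.
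\end{abstract}

\section{Introduction}

The worst-case welfare of exact equilibria in the first price auction is now understood. \citet{ST13} proved that every Bayes-Nash equilibrium obtains a $1-1/e\approx.632$ fraction of the optimal welfare. \citet{HTW18} showed that independent values raise this fraction to $.743$. \citet{JL23a} then found the tight constant for independent values, $1-1/e^2\approx.865$.

These improvements give up a useful feature of the first bound. The argument of \citet{ST13} applies to agents who only approximately best respond. The proofs of the constant $1-1/e^2$ recover each agent's value from the first-order condition for their bid, and an arbitrarily small optimization error can invalidate this condition. They therefore do not cover numerically computed equilibria, agents who ignore small gains, or auctions with a minimum bid increment.

We show that the optimal constant survives such errors, and we find the rate at which it degrades. Write $W$ for the expected welfare of the auction and $\OPT$ for the expected highest value. An agent's \emph{regret} is the expected utility they would gain by switching to a best response, and $\Reg$ is the sum of the agents' regrets.

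\begin{theorem}\label{thm:main}
Consider a single-item first price auction with independent values, any tie-breaking rule, and any profile of independent, possibly randomized, bidding strategies. For every $\lambda\ge1$,
\begin{equation}\label{eq:main}
W+\lambda\,\Reg\ \ge\ \Big(1-\frac1{e^2}-\frac1{2\lambda}\Big)\OPT .
\end{equation}
Consequently, if $\Reg\le\eta\,\OPT$, then $W\ge(1-1/e^2-\sqrt{2\eta})\,\OPT$.
\end{theorem}

At $\eta=0$ this is the guarantee of \citet{JL23a}. It gives the constant $.743$ for all $\eta\le.007$, and it beats the smoothness bound $1-1/e-\eta$ for all $\eta\le.03$. The order of the error term cannot be improved.

\begin{theorem}\label{thm:tight}
For every sufficiently small $\eta>0$ there are independent values and independent strategies, with no bid above its bidder's value, such that $\Reg\le\eta\,\OPT$ and $W\le(1-1/e^2-.43\sqrt\eta)\,\OPT$.
\end{theorem}

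We do not determine the best coefficient of $\sqrt\eta$, which lies between $.43$ and $\sqrt2$.

Theorem~\ref{thm:main} also lets us relax two other assumptions of the standard model: continuous bids and exact independence. Call the values \emph{$\Delta$-dependent} if, for every agent $i$, every event $A$ determined by $v_i$, and every event $C$ determined by $\mathbf v_{-i}$,
\begin{equation}\label{eq:dep}
(1+\Delta)^{-1}\Pr[A]\Pr[C]\ \le\ \Pr[A\cap C]\ \le\ (1+\Delta)\Pr[A]\Pr[C].
\end{equation}

\begin{theorem}\label{thm:apps}
The following hold in the single-item first price auction, for any number of agents and any tie-breaking rule.
\begin{enumerate}
\item[(a)] If values are independent and bids must be multiples of $\kappa>0$, then every Bayes-Nash equilibrium has $W\ge(1-1/e^2)\OPT-\sqrt{2\kappa\,\OPT}$.
\item[(b)] If values are $\Delta$-dependent and bids are unrestricted, then every Bayes-Nash equilibrium has $W\ge(1-1/e^2-6\sqrt\Delta)\,\OPT$.
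\end{enumerate}
\end{theorem}

We do not claim that the rates in Theorem~\ref{thm:apps} are optimal.

\subsection{Approach}

We start from the short proof of the exact bound by \citet{CJLT26}. That proof sweeps through the possible winning bids and, at each one, compares the winner with the highest-valued agent who bid less. It uses equilibrium twice. A winner's value cannot be too low, or they would bid less. A high-valued loser cannot be outbid too often, or they would bid more.

Outside equilibrium, both statements can fail at any given bid. We replace them with inequalities that are linear in regret. For winners, we consider the deviations of a hypothetical entrant who bids against all of the agents. Crediting each winner with $\lambda$ times their regret restores the equilibrium bound on their value, up to errors that sum to $\OPT/(2\lambda)$. For losers, we introduce a potential that records how much the highest-valued agent seen so far could still gain by raising their bid. Regret pays into this potential, and the potential pays for the excess losses when that agent is outbid. The resulting proof is a finite induction and uses no structural theory of equilibria.

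\subsection{Structure}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelims} gives the model and a reduction to finite type spaces. Section~\ref{sec:warmup} rederives the inequality behind the constant $1/e^2$. Section~\ref{sec:winners} bounds the values of winners who have regret, and Section~\ref{sec:mainproof} combines the two to prove Theorem~\ref{thm:main}. Sections~\ref{sec:tight} and~\ref{sec:apps} prove Theorems~\ref{thm:tight} and~\ref{thm:apps}.

\section{Related Work}\label{sec:related}

Equilibria of asymmetric first price auctions rarely have closed forms, and worst-case analysis avoids the need to compute them. Its main tool is smoothness, developed for auctions by \citet{ST13} and surveyed by \citet{RST17}. In our notation, the smoothness argument gives $W+\Reg\ge(1-1/e)\OPT$. See \citet{HHT23} for a related framework that accommodates approximate best responses. With arbitrarily correlated values the constant $1-1/e$ is tight \citep{S14}.

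For independent values, \citet{HTW18} broke this barrier by bounding the values of misallocated winners from below. Section~\ref{sec:winners} follows that idea. \citet{JL23a} proved the tight bound, refining an example of \citet{HHT14}. Our entrant plays the role of their pseudo bidder, and the example in Theorem~\ref{thm:tight} perturbs their worst case. From \citet{CJLT26} we take the sweep over winning bids and the step that replaces a conditional highest value by the unconditional one. Our Lemma~\ref{lem:base} is a version of their Lemma~6. All of these papers concern exact equilibria. The new ingredients here are Lemmas~\ref{lem:winner}--\ref{lem:step}.

Less is known about approximate equilibria. \citet{JL23b} perturb an exact equilibrium to construct \emph{some} approximate equilibrium that is $1-1/e^2$ efficient under every tie-breaking rule. Theorem~\ref{thm:main} bounds all approximate equilibria. \citet{HSV26} go beyond $1-1/e$ for approximate equilibria of multi-unit auctions in the limit of large supply, assuming that value densities are bounded below. Conditions like \eqref{eq:dep} arise in mechanism design with Markov random fields \citep{CO21}.

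Some independence of play is necessary for Theorem~\ref{thm:main}. Coarse correlated equilibria can have efficiency about $.814$, even with known values and no overbidding \citep{FLN16}.

\section{Technical Preliminaries}\label{sec:prelims}

There are $n$ agents. Agent $i$ has a value $v_i\ge0$ and submits a bid $b_i\ge0$. We call $(v_i,b_i)$ the agent's \emph{type}. An agent with a highest bid wins and pays their bid. Ties are broken by an arbitrary, possibly randomized, function of the bids. A \emph{profile} is a distribution under which the $n$ types are independent. Independent values and independent strategies induce a profile. Let $W$ be the winner's expected value, $\Rev$ the expected highest bid, and $\OPT=\E[\max_i v_i]$. We assume that $\OPT$ is finite.

Let $B_i$ be the CDF of $b_i$, and put
\[
K_i(b)=\prod_{j\ne i}B_j(b),\qquad G(b)=\prod_jB_j(b),\qquad U_i(v)=\sup_{b\ge0}\,(v-b)K_i(b).
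\]
Under any tie-breaking rule, $U_i(v)\ge0$ is the supremum of the utilities available to agent $i$ with value $v$, since a bid slightly above $b$ wins with probability at least $K_i(b)$. The agents' actual utilities sum to $W-\Rev$. Hence
\begin{equation}\label{eq:S}
\Reg=S-W,\qquad\text{where}\qquad S=\Rev+\sum_i\E[U_i(v_i)].
\end{equation}
A Bayes-Nash equilibrium has $\Reg=0$. If $\Rev$ is infinite, then so is $\Reg$ and Theorem~\ref{thm:main} is trivial, so we assume that $\Rev$ is finite.

Call a profile \emph{simple} if there are finitely many types, no two types (of the same or different agents) share a bid, and each agent's value is nondecreasing in their bid. In a simple profile, let $a_0<a_1<\dots<a_N$ be the bids of types that win with positive probability. These are all the bids from $a_0=\min\{b:G(b)>0\}$ upward. Write $G_k=G(a_k)$, so that $0<G_0<\dots<G_N=1$. For $\zeta>0$, a simple profile is \emph{$\zeta$-fine} if $G_k\le(1+\zeta)G_{k-1}$ for all $k\ge1$.

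\begin{lemma}\label{lem:reduce}
Fix $\lambda\ge1$. Suppose that, for every $\zeta>0$, every $\zeta$-fine simple profile satisfies
\begin{equation}\label{eq:fine}
W+\lambda\,\Reg\ge\Big(1-\frac1{e^2}-\frac1{2\lambda}-\zeta\Big)\OPT .
\end{equation}
Then every profile satisfies \eqref{eq:main}.
\end{lemma}

The proof rounds and sorts the types, and appears in the appendix. Through Section~\ref{sec:mainproof} we fix $\lambda\ge1$ and a $\zeta$-fine simple profile. Let $j_k$ be the agent who bids $a_k$, and let $w_k$ be their value when they do so. For $k\ge1$ define
\[
\theta_k=\Pr[b_{j_k}=a_k\mid b_{j_k}\le a_k]=1-G_{k-1}/G_k .
\]

\section{Warmup: Recovering the Constant $1/e^2$}\label{sec:warmup}

Imagine an entrant with value $t$ who bids against all $n$ agents and wins ties. The bid $a_k$ earns the entrant $y_k(t)=(t-a_k)G_k$, so their optimal utility is
\[
U(t)=\sup_{b\ge0}\,(t-b)G(b)=\max\{0,y_0(t),\dots,y_N(t)\}.
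\]
This function is convex and piecewise linear. Its right derivative $x(t)$ takes values in $\{0,G_0,\dots,G_N\}$ and equals $1$ for large $t$. For $k\ge1$ define
\[
\psi_k=\min\{t:x(t)\ge G_k\},\qquad M_k=U(\psi_k),
\]
and put $M_0=0$. Thus $\psi_k$ is the least value at which the entrant is willing to bid $a_k$ or more. Both sequences are nondecreasing.

For $k\ge1$ we have $M_k=y_l(\psi_k)$ for some $l\ge k$, so $\psi_k\ge a_l>a_0$. It follows that $M_k\ge y_0(\psi_k)>0$, and in turn that $\psi_k>a_k$. Since $x(t)\le G_{k-1}$ for $t<\psi_k$, continuity also gives
\begin{equation}\label{eq:low}
U(t)=\max\{0,y_0(t),\dots,y_{k-1}(t)\}\qquad\text{for all }t\le\psi_k .
\end{equation}

The part of the welfare loss that is present even without regret will be charged to
\[
c_k(v)=\int_{a_{k-1}}^{a_k}\Big(G_{k-1}-\frac{M_k}{v-b}\Big)^{+}\one\{b<v\}\,db .
\]

\begin{lemma}\label{lem:base}
For every $v\ge0$, we have $\sum_{k=1}^Nc_k(v)\le v/e^2$.
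\end{lemma}

\begin{proof}
Assume $v>0$ and $N\ge1$, as the sum is otherwise zero. Define $\bar G(b)=M_k/(\psi_k-b)$ for $b\in[a_{k-1},a_k]$. Consecutive pieces agree at $a_k$. This is clear if $\psi_k=\psi_{k+1}$. Otherwise $U=y_k$ on $[\psi_k,\psi_{k+1}]$, and both pieces equal $G_k$ at $a_k$. So $\bar G$ is continuous and increasing, and $\bar G(a_N)=1$ because $M_N=y_N(\psi_N)$. On $(a_{k-1},a_k)$ we have $M_k=\bar G^2/\bar G'$. We also have $G_{k-1}\le\bar G$ there, because $(\psi_k-b)G(b)\le U(\psi_k)$.

Define $\ell:[0,1]\to[0,e^{-2}]$ by
\[
\ell(1-s^2e^{2-2s})=(s-1)^2e^{2-2s}\quad(1\le s\le2),\qquad \ell(z)=e^{-2}\quad(z\ge1-4e^{-2}).
\]
At $z=1-s^2e^{2-2s}$ we have $\ell'(z)=(2-s)/s$ and $\sqrt{\ell(z)/(1-z)}=(s-1)/s$. On the constant part, $\ell(z)/(1-z)\ge1/4$. So $\ell$ is nondecreasing and continuously differentiable, and
\[
\ell'(z)+2\sqrt{\ell(z)/(1-z)}\ge1\qquad(0\le z<1).
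\]
For $b\in(a_{k-1},a_k)$ with $b<v$, put $z=b/v$. The AM--GM inequality gives
\[
\frac{d}{db}\big[v\,\ell(b/v)\,\bar G(b)\big]+\frac{M_k}{v-b}
=\ell'(z)\bar G+v\ell(z)\bar G'+\frac{\bar G^2}{(v-b)\bar G'}
\ge\bar G\Big(\ell'(z)+2\sqrt{\tfrac{\ell(z)}{1-z}}\Big)\ge G_{k-1}.
\]
The derivative on the left is also nonnegative, so it bounds the integrand of $c_k(v)$. Its integral over $[a_0,a_N]\cap[0,v]$ is at most $v/e^2$.
\end{proof}

\paragraph{Discussion.}
In an exact equilibrium, a winner's margin of value over bid is at least that of an entrant who chooses the same bid. In our notation this benchmark is $M_k/G_k$. The next section measures how far a winner with regret can fall short of it.

\section{Value Lower Bounds for Winners with Regret}\label{sec:winners}

A type $(v_i,b_i)$ has regret $r_i=U_i(v_i)-(v_i-b_i)K_i(b_i)\ge0$. The contribution to $W+\lambda\Reg$ of the types that bid at most $a_k$ is
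\[
X_k=\sum_i\E\big[(v_iK_i(b_i)+\lambda r_i)\,\one\{b_i\le a_k\}\big].
\]
In particular $X_N=W+\lambda\Reg$. Fix $k\ge1$ and write $j=j_k$. The type bidding $a_k$ has probability $\theta_kB_j(a_k)$, and $B_j(a_k)K_j(a_k)=G_k$. Therefore
\begin{equation}\label{eq:incr}
X_k-X_{k-1}=\theta_k(a_kG_k+Y_k),\qquad\text{where}\quad Y_k=\lambda B_j(a_k)U_j(w_k)-(\lambda-1)y_k(w_k).
\end{equation}
One can read $Y_k/G_k$ as this type's margin after it has been credited with $\lambda$ times its regret. Since $\lambda\ge1$ and $B_j(a_k)U_j(w_k)\ge y_k(w_k)$,
\begin{equation}\label{eq:Y}
Y_k\ge B_j(a_k)U_j(w_k).
\end{equation}
We bound the shortfall of $Y_k$ by
\[
d_k(v)=\int_0^{\min\{v,\psi_k\}}\big(G_k-\lambda(G_k-x(t))\big)^+dt .
\]

\begin{lemma}\label{lem:winner}
For every $k\ge1$ and $v\ge0$, we have $Y_k+d_k(v)\ge\min\{y_k(v),M_k\}$.
\end{lemma}

\begin{proof}
For $b\le a_k$ we have $G(b)\le B_j(a_k)K_j(b)$. Together with \eqref{eq:low}, this gives $B_j(a_k)U_j(t)\ge U(t)$ for all $t\le\psi_k$. Put $\tau=\min\{v,\psi_k\}$. If $w_k\ge\tau$, then \eqref{eq:Y} gives $Y_k\ge B_j(a_k)U_j(\tau)\ge U(\tau)$. If $w_k<\tau$, we use
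$y_k(w_k)=y_k(\tau)-(\tau-w_k)G_k\le U(\tau)-(\tau-w_k)G_k$ to get
\begin{align*}
Y_k&\ge\lambda U(w_k)-(\lambda-1)U(\tau)+(\lambda-1)(\tau-w_k)G_k\\
&=U(\tau)-\int_{w_k}^{\tau}\big(G_k-\lambda(G_k-x(t))\big)\,dt\ \ge\ U(\tau)-d_k(v).
\end{align*}
Finally, $U(\tau)=\min\{U(v),M_k\}\ge\min\{y_k(v),M_k\}$.
\end{proof}

A single shortfall may be large, but the total is small.

\begin{lemma}\label{lem:lag}
For every $v\ge0$, we have $\sum_{k=1}^N\theta_kd_k(v)\le v/(2\lambda)$.
\end{lemma}

\begin{proof}
Fix $t\in[0,v]$ and write $x=x(t)$. Every $k$ with $t<\psi_k$ has $G_{k-1}\ge x$. For such $k$, since $G_k\le1$,
\[
\theta_k\big(G_k-\lambda(G_k-x)\big)^+
=(G_k-G_{k-1})\Big(1-\lambda\,\frac{G_k-x}{G_k}\Big)^+
\le\int_{G_{k-1}}^{G_k}\big(1-\lambda(g-x)\big)^+dg .
\]
These terms sum to at most $\int_x^\infty(1-\lambda(g-x))^+dg=1/(2\lambda)$. Integrating over $t$ proves the lemma.
\end{proof}

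\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

It remains to account for high-valued agents who bid too little. For $0\le k\le N$ define
\[
\hat y_k(i,v)=B_i(a_k)\sup_{b\ge a_k}\,(v-b)K_i(b),
\qquad\text{so that}\qquad y_k(v)\le\hat y_k(i,v)\le B_i(a_k)U_i(v).
\]
Up to the factor $B_i(a_k)$, the gap $\hat y_k(i,v)-y_k(v)$ is what agent $i$ with value $v$ gains by raising a bid of $a_k$ optimally. Our potential is a discounted version of this gap:
\[
\Psi_k(i,v)=h_k(\hat y_k(i,v))-h_k(y_k(v)),\qquad\text{where}\quad h_k(z)=\int_{M_k}^{\max\{z,M_k\}}\Big(1-\frac{M_k}{s}\Big)ds .
\]
The derivative $h_k'(z)$ is $0$ for $z<M_k$ and $1-M_k/z$ for $z>M_k$. It lies in $[0,1]$ and is nonincreasing in $k$. In particular,
\begin{equation}\label{eq:Psi}
0\le\Psi_k(i,v)\le\hat y_k(i,v)-y_k(v).
\end{equation}

Let $V$ be the highest value, and let $I$ be the agent with the highest bid among those whose value is $V$. Let $\E_k$ denote expectation conditioned on all bids being at most $a_k$, and put
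\[
\Phi_k=\E_k\big[G_kV+\Psi_k(I,V)\big].
\]
The next lemma says that $X_k$ keeps pace with $\Phi_k$, up to the charges
\[
L_k(v)=c_k(v)+\theta_kd_k(v)+\zeta(G_k-G_{k-1})v .
\]

\begin{lemma}\label{lem:step}
We have $\Phi_0\le X_0$, and $\Phi_k-\Phi_{k-1}\le X_k-X_{k-1}+\E[L_k(V)]$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Since $\lambda\ge1$, each type has $v_iK_i(b_i)+\lambda r_i\ge b_iK_i(b_i)+U_i(v_i)$. Using independence and then \eqref{eq:Psi},
\[
X_0\ge a_0G_0+\sum_iB_i(a_0)\,\E_0[U_i(v_i)]\ge a_0G_0+\E_0[\hat y_0(I,V)]\ge\Phi_0 .
\]

Now fix $k\ge1$. We drop the subscript $k$ from $j,w,\theta,M,Y,d,h,y,\hat y$, and $\Psi$.

\emph{Coupling.}
Draw the types conditioned on all bids being at most $a_{k-1}$, and let $(I,V)$ refer to this draw. With probability $\theta$, replace the type of agent $j$ by $(w,a_k)$. By independence, the result is distributed as the types conditioned on all bids being at most $a_k$. Let $(I',V')$ be the highest-valued agent and their value if the replacement is made. The replacement does not lower $j$'s value, because the profile is simple. So $(I',V')=(j,w)$ if $w\ge V$. If $w<V$, then $I\ne j$ and $(I',V')=(I,V)$.

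This coupling shows that the conditional law of $V$ increases stochastically with $k$. As $L_k$ is nondecreasing, $\E_{k-1}[L_k(V)]\le\E[L_k(V)]$. Since $(1-\theta)G_k=G_{k-1}$, the coupling also gives
\begin{equation}\label{eq:dPhi}
\Phi_k-\Phi_{k-1}=\theta a_kG_k+\E_{k-1}\Big[\theta\big(y(V')+\Psi(I',V')\big)+(1-\theta)\Psi(I,V)-\Psi_{k-1}(I,V)\Big].
\end{equation}

\emph{Raising the bid from $a_{k-1}$ to $a_k$.}
Define
\[
\hat y^-=B_I(a_{k-1})\sup_{b\ge a_k}\,(V-b)K_I(b),\qquad \Psi^-=h(\hat y^-)-h\big((1-\theta)y(V)\big).
\]
We have $h'\le h_{k-1}'$ and $\hat y^-\le\hat y_{k-1}(I,V)$, so
\[
\Psi_{k-1}(I,V)\ge h(\hat y_{k-1}(I,V))-h(y_{k-1}(V))\ge h(\hat y^-)-h(y_{k-1}(V)).
\]
Moreover, $(1-\theta)y(V)=(V-a_k)G_{k-1}$, so
\[
h(y_{k-1}(V))-h\big((1-\theta)y(V)\big)=\int_{a_{k-1}}^{a_k}G_{k-1}\,h'\big((V-b)G_{k-1}\big)\,db=c_k(V).
\]
Thus $\Psi_{k-1}(I,V)\ge\Psi^--c_k(V)$. By \eqref{eq:incr} and \eqref{eq:dPhi}, it now suffices to prove that every draw satisfies
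\begin{equation}\label{eq:goal}
\theta\big(y(V')+\Psi(I',V')\big)+(1-\theta)\Psi(I,V)-\Psi^-\ \le\ \theta\big(Y+d(V)+\zeta G_kV\big).
\end{equation}
We use two observations. First, \eqref{eq:Y} gives $\hat y(j,w)\le Y$. Second, if $I\ne j$, then $B_I(a_{k-1})=B_I(a_k)$, and hence
\begin{equation}\label{eq:other}
\Psi^-=\Psi(I,V)+h(y(V))-h\big((1-\theta)y(V)\big)\ \ge\ \Psi(I,V).
\end{equation}

\emph{Case 1: $w<V$, so the new type wins over a higher value.}
Here $I\ne j$. Put $z=y(V)$. By \eqref{eq:other}, the left side of \eqref{eq:goal} is $\theta z-h(z)+h((1-\theta)z)$. If $z\le M$, this equals $\theta z$, which is at most $\theta(Y+d(V))$ by Lemma~\ref{lem:winner}. If $z>M$, it equals
\[
\int_{(1-\theta)z}^{z}\min\{1,M/s\}\,ds\ \le\ \frac{\theta M}{1-\theta}\ \le\ \theta(1+\zeta)M\ \le\ \theta\big(Y+d(V)+\zeta G_kV\big).
\]
The second inequality uses fineness. The third uses Lemma~\ref{lem:winner} and $M<z\le G_kV$.

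\emph{Case 2: $w\ge V$ and $I\ne j$.}
By \eqref{eq:other} and \eqref{eq:Psi}, the left side of \eqref{eq:goal} is at most
$\theta(y(w)+\Psi(j,w))\le\theta\hat y(j,w)\le\theta Y$.

\emph{Case 3: $w\ge V$ and $I=j$.}
Now $\hat y^-=(1-\theta)\hat y(j,V)$. Define
\[
\Gamma(v)=\int_{y(v)}^{\hat y(j,v)}\frac Ms\,\one\{s>M\}\,ds .
\]
The difference $h'(s)-h'((1-\theta)s)$ vanishes for $s\le M$, and is at most $\theta M/((1-\theta)s)$ for $s>M$. Therefore
\[
(1-\theta)\Psi(j,V)-\Psi^-=(1-\theta)\int_{y(V)}^{\hat y(j,V)}\big[h'(s)-h'((1-\theta)s)\big]\,ds\ \le\ \theta\,\Gamma(V).
\]
We claim that $\Gamma$ is nondecreasing. It vanishes for $v\le a_k$. For $v>a_k$,
\[
\Gamma(v)=M\Big(\ln\min\Big\{\frac{\hat y(j,v)}{M},\frac{\hat y(j,v)}{y(v)}\Big\}\Big)^+
\qquad\text{and}\qquad
\frac{\hat y(j,v)}{y(v)}=\sup_{b\ge a_k}\frac{v-b}{v-a_k}\cdot\frac{K_j(b)}{K_j(a_k)} .
\]
Both entries of the minimum are nondecreasing in $v$, which proves the claim. The left side of \eqref{eq:goal} is therefore at most $\theta\big(y(w)+\Psi(j,w)+\Gamma(w)\big)$. Finally,
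\[
y(w)+\Psi(j,w)+\Gamma(w)=y(w)+\int_{y(w)}^{\hat y(j,w)}\one\{s>M\}\,ds\ \le\ \hat y(j,w)\ \le\ Y .
\]
This proves \eqref{eq:goal} in all three cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $G_N=1$ and $\Psi_N\ge0$, we have $\Phi_N\ge\E[V]=\OPT$. Summing Lemma~\ref{lem:step} over $k$ and applying Lemmas~\ref{lem:base} and~\ref{lem:lag} gives
\[
W+\lambda\Reg=X_N\ \ge\ \Phi_N-\E\Big[\sum_{k=1}^NL_k(V)\Big]\ \ge\ \Big(1-\frac1{e^2}-\frac1{2\lambda}-\zeta\Big)\OPT .
\]
This is \eqref{eq:fine}, so Lemma~\ref{lem:reduce} yields \eqref{eq:main} for every profile.

Now suppose that $\Reg\le\eta\,\OPT$. If $0<\eta\le1/2$, take $\lambda=1/\sqrt{2\eta}$, for which $\lambda\eta+1/(2\lambda)=\sqrt{2\eta}$. If $\eta=0$, let $\lambda\to\infty$. If $\eta>1/2$, the claimed fraction is negative.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

We keep the bids of the worst case of \citet{JL23a} and lower the values of its weak agents by order $\delta$. Welfare falls by order $\delta$, while regret grows only by order $\delta^2$. For $s\in[1,2]$ let
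\[
\beta(s)=1-s^2e^{2-2s},\qquad \psi(s)=1-se^{2-2s},\qquad g(s)=e^{2s-4},\qquad F(s)=4g(s)/s^2,
\]
and set $\psi(s)=0$ for $s<1$. A strong agent has value $1$, wins ties, and bids at most $\beta(s)$ with probability $s^2/4$. Each of $m$ weak agents bids at most $\beta(s)$ with probability $F(s)^{1/m}$. A weak agent who bids $\beta(s)$ has value
\[
w(s)=\max\{\beta(s),\psi(s-\delta)\}.
\]
All types are independent, nobody overbids, and $\OPT=1$.

On $[1,2]$ we have $\psi'(s)=(2s-1)e^{2-2s}\in(0,1]$ and $\psi(s)-\beta(s)=s(s-1)e^{2-2s}\ge(s-1)/4$. So $\psi(s-\delta)\le w(s)\le\psi(s)$ for all $s$, and $w(s)=\psi(s-\delta)$ for $s\ge1+4\delta$. Note that $F'/F=2-2/s$, and put
\[
A=\int_1^2\psi'(s)g(s)\Big(2-\frac2s\Big)ds=\frac1{e^2}\int_1^2\Big(4s-6+\frac2s\Big)ds=\frac{2\ln2}{e^2}>(.433)^2 .
\]

\emph{Welfare.}
The highest weak bid is at most $\beta(s)$ with probability $F(s)$. Since $(1-\psi(s))g(s)=s/e^2$, we obtain, for every $m$,
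\[
W=1-\int_1^2(1-w(s))\,g(s)\Big(2-\frac2s\Big)ds=1-\frac1{e^2}-A\delta+O(\delta^2).
\]

\emph{Regret.}
The strong agent earns $(1-\beta(s))F(s)=4/e^2$ from every bid in $[0,\beta(2)]$ and less from higher bids, so they have no regret. Neither does a weak agent who bids $0$, since their value is $0$. As $m\to\infty$, the probability that a weak agent wins with a positive bid $\beta(r)$ tends uniformly to $g(r)$. The total density of weak types at $s\in(1,2]$ tends uniformly to $2-2/s$. Moreover,
\[
\frac{d}{dr}\big[(v-\beta(r))g(r)\big]=2\big(v-\psi(r)\big)g(r).
\]
So for $s\ge1+4\delta$, the limiting regret of the type at $s$ is
\[
2\int_{s-\delta}^s\big(\psi(r)-\psi(s-\delta)\big)g(r)\,dr=\delta^2\psi'(s)g(s)+O(\delta^3),
\]
uniformly in $s$. For $s<1+4\delta$ it is $O(\delta^2)$. Hence $\lim_{m\to\infty}\Reg=A\delta^2+O(\delta^3)$.

Take $\delta=.432\sqrt\eta/A$. For small $\eta$, the limiting regret is strictly below $\eta$ and $W\le1-1/e^2-.43\sqrt\eta$. Any sufficiently large $m$ then gives the required profile. \qed

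\section{Proof of Theorem~\ref{thm:apps}}\label{sec:apps}

In each part we build an auxiliary profile whose regret is small however many agents there are.

\begin{proof}[Proof of part (a)]
An agent can bid $0$, or the least multiple of $\kappa$ strictly above any given $b$. So the equilibrium utility of agent $i$ with value $v$ is at least $U_i((v-\kappa)^+)$. Consider the profile with the same bids and with values $(v_i-\kappa)^+$, and mark its quantities by primes. Then $S'\le W$, $W'\ge W-\kappa$, and $\OPT'\ge\OPT-\kappa$. By \eqref{eq:S} and \eqref{eq:main},
\[
W+(\lambda-1)\kappa\ \ge\ \lambda S'-(\lambda-1)W'\ \ge\ \Big(1-\frac1{e^2}-\frac1{2\lambda}\Big)\OPT-\kappa .
\]
This is \eqref{eq:main} with $\kappa$ in place of $\Reg$, and we choose $\lambda$ as before.
\end{proof}

\begin{proof}[Proof of part (b)]
Assume $\Delta\le1/48$, since the claimed fraction is otherwise negative. Put $p=1/(1+\Delta)$. Agents randomize independently given their values, so \eqref{eq:dep} also holds for types.

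Let $A_j$ be an event of probability $q_j$ determined by the type of agent $j$. Conditioned on any event about the other agents, the probability that $A_j$ fails is at most $1-pq_j$. It is at least both $p(1-q_j)$ and $1-q_j/p$. Averaging these two with weights $q_j$ and $1-q_j$, and using $1/p-p\le2\Delta$, gives the lower bound $(1-q_j)(1-2\Delta q_j)$. By the chain rule, for any set of agents $j$,
\begin{equation}\label{eq:chain}
\prod_j(1-q_j)(1-2\Delta q_j)\ \le\ \Pr[\text{no $A_j$ occurs}]\ \le\ \prod_j(1-pq_j).
\end{equation}
Write $Q=\prod_j(1-q_j)$. We have $Q\sum_jq_j\le1-Q$, and $t\mapsto1-\prod_j(1-tq_j)$ is concave on $[0,1]$. These facts give, respectively,
\begin{equation}\label{eq:prod}
1-\prod_j(1-q_j)(1-2\Delta q_j)\le(1+2\Delta)(1-Q),\qquad 1-\prod_j(1-pq_j)\ge p(1-Q).
\end{equation}

Order types by bid, then by value, then by agent index. Draw the types independently from their marginals and let the highest type win. Let $W^0$ and $\OPT^0$ be the welfare and optimal welfare of this profile. Next, for each $j$, add an independent dummy agent with value $0$. The dummy bids a fresh copy of $b_j$ with probability $2\Delta$, bids $0$ otherwise, and loses ties to the original agents. Mark the quantities of this enlarged profile by primes. Its optimal welfare is still $\OPT^0$.

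\emph{Bounding $S'$.}
Apply \eqref{eq:chain} and \eqref{eq:prod} to the events $\{v_j>t\}$ and to the events $\{b_j>t\}$, and integrate over $t$. This gives
\[
\OPT\le(1+2\Delta)\OPT^0,\qquad \Rev'\le(1+2\Delta)(1+\Delta)\Rev .
\]
For an original agent $i$, \eqref{eq:chain} and \eqref{eq:dep} give
\[
K_i'(b)\le\Pr\big[\max_{j\ne i}b_j\le b\big]\le(1+\Delta)\Pr\big[\max_{j\ne i}b_j\le b\ \big|\ v_i\big].
\]
So $U_i'(v_i)$ is at most $1+\Delta$ times $i$'s equilibrium utility at $v_i$. A dummy's optimal utility is $0$. Altogether, $S'\le(1+4\Delta)W$.

\emph{Bounding $W'$.}
Given the type of agent $i$, let $q_{ij}$ be the probability that an independent type of agent $j$ lies above it. Breaking ties by value cannot lower welfare, so \eqref{eq:dep} and \eqref{eq:chain} give
\[
pW\le\sum_i\E\Big[v_i\prod_{j\ne i}(1-pq_{ij})\Big]=\sum_{r=1}^n(1-p)^{r-1}\E[v_{[r]}]\le W^0+\Delta\,\OPT^0 .
\]
Here $v_{[r]}$ is the value of the $r$th highest type in the independent draw. Some dummy beats $i$ with probability at most $2\Delta(1+\sum_{j\ne i}q_{ij})$. Also, $\sum_{j\ne i}q_{ij}\prod_{l\ne i}(1-q_{il})$ is at most the probability that $i$ ranks second among the original agents. Hence
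\[
W'\ge W^0-2\Delta\,\E[v_{[1]}+v_{[2]}]\ge pW-5\Delta\,\OPT^0,
\]
where $v_{[2]}=0$ if $n=1$.

\emph{Conclusion.}
If $W\ge\OPT^0$, then $W\ge(1-2\Delta)\OPT$ and we are done. Otherwise,
\[
W-6\Delta\,\OPT^0\ \le\ W'\ \le\ S'\ \le\ W+4\Delta\,\OPT^0 .
\]
So $\Reg'\le10\Delta\,\OPT^0$, and Theorem~\ref{thm:main} gives
\[
W\ge W'-4\Delta\,\OPT^0\ge\big(1-e^{-2}-\sqrt{20\Delta}-4\Delta\big)\OPT^0\ge\big(1-e^{-2}-\sqrt{20\Delta}-6\Delta\big)\OPT .
\]
For $\Delta\le1/48$ we have $\sqrt{20\Delta}+6\Delta\le6\sqrt\Delta$.
\end{proof}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
By \eqref{eq:S}, $W+\lambda\Reg=\lambda S-(\lambda-1)W$. This is increasing in $S$ and nonincreasing in $W$. Given a profile and $\zeta>0$, it therefore suffices to construct $\zeta$-fine simple profiles, indexed by $m$, with
\[
\limsup_m S^{(m)}\le S,\qquad \liminf_m W^{(m)}\ge W,\qquad \lim_m\OPT^{(m)}=\OPT .
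\]
We can then apply \eqref{eq:fine} to them, let $m\to\infty$, and let $\zeta\to0$. The construction has four steps.

\emph{Round.}
Replace $v_i$ by $\min\{m,\lfloor mv_i\rfloor/m\}$ and $b_i$ by $\min\{m,\lceil mb_i\rceil/m\}$. Revenue rises by at most $1/m$. No term $\E[U_i(v_i)]$ rises, because values fall, only bids below $m$ can now give positive utility, and $K_i$ does not increase below $m$. The original winner still has a highest bid. By dominated convergence, their expected rounded value tends to $W$, and the rounded optimal welfare tends to $\OPT$.

\emph{Separate.}
There are now finitely many types. Raise their bids by less than $1/m$ so that all bids become distinct, unequal bids keep their order, and equal bids become ordered by value. The new winner's value is at least the rounded value of the original winner. No $U_i$ rises, and revenue rises by at most $1/m$.

\emph{Sort.}
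For each agent, keep the marginal distributions of value and bid, but couple them monotonically. The quantities $S$ and $\OPT$ depend only on these marginals. Different agents never tie, so $W=\sum_i\E[v_iK_i(b_i)]$. Each $K_i$ is nondecreasing, so $W$ does not fall, by the rearrangement inequality. If several types of one agent now share a bid, separate them as in the previous step. The profile is now simple.

\emph{Refine.}
Split each type that bids above $a_0$ into types of probability at most $\zeta G_0$ with the same value. Raise their bids by distinct amounts below $1/m$, without reaching the next higher bid. This leaves $W$, $\OPT$, and $G_0$ unchanged, and raises $S$ by at most $1/m$. Now $G_k-G_{k-1}\le\zeta G_0\le\zeta G_{k-1}$ for all $k\ge1$, so the profile is $\zeta$-fine.
\end{proof}

\end{document}
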